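\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\h}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\st}{st}

\begin{document}
\title{Pure State Tomography with Linearly Many Local von Neumann Measurements and Local Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many measurement settings are needed for tomography of a multipartite system if every party performs a von Neumann measurement and the parties do not communicate. We prove that $12N$ such settings determine every pure state of $N$ qubits among all states. Since $N+1$ settings are necessary, this fixes the minimal number up to a constant factor. There are no exceptional states, and the state can be reconstructed by convex optimization.

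For $N$ parties of arbitrary local dimensions we show that almost every choice of $N(N+1)(2r)^{4+2\lceil\log_2\log_2 2r\rceil}$ local settings discriminates any two matrices of rank at most $r$. Thus $O(N^2)$ generic settings suffice for every fixed rank. Local settings have too few parameters for a transversality argument, and both proofs proceed by degenerating the measurements instead.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A von Neumann measurement on an $n$-dimensional system has $n$ outcomes, and a state of rank $r$ has about $2rn$ parameters. Kech and Wolf \cite{KW} showed that this count gives the right order for the number of settings: $k$ generic von Neumann measurements discriminate all states of rank at most $r\le n/2$ once $k(n-1)\ge 4r(n-r)-1$. For pure states four measurements suffice \cite{MV,Jaming}. On a system of $N$ parties, however, generic measurements are entangled. Kech and Wolf also proved that the expectation values of $4r(n-r)-1$ generic product observables suffice. There each setting contributes one number, so the number of settings is exponential in $N$.

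A typical multi-qubit experiment combines the two scenarios. Every party chooses an orthonormal basis, and the joint distribution of all outcomes is recorded. We call this a \emph{local von Neumann measurement}. The present article is about the number of such measurements needed to identify \emph{every} state of a given rank.

Four of them are not enough for the pure states of two qubits \cite{CHST}, and Pauli schemes for two and three qubits were found in \cite{Ma}. The schemes of \cite{PZD,VD,GA} use $2N+1$ local bases on $N$ qubits, but they fail on exceptional sets of pure states. In \cite{VD} it was suggested that four local bases might suffice without exceptions, and \cite{BDK} studies random local bases numerically on randomly drawn low-rank states. The published upper bounds known to us that hold for all states grow exponentially in $N$. Besides the bound of \cite{KW}, they include the $r2^N\mathrm{poly}(N)$ Pauli observables of compressed sensing \cite{Gross,Liu}.

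Let $k(N,r)$ be the least number of local von Neumann measurements that discriminate any two $N$-qubit states of rank at most $r$. We prove
\begin{align*}
N+1\ &\le\ k(N,1)\ \le\ 12N,\\
r(N+1)\ &\le\ k(N,r)\ \le\ N(N+1)\,(2r)^{4+2\lceil\log_2\log_2 2r\rceil}\qquad(r\le 2^{N-1}).
\end{align*}
The lower bounds are elementary, and the upper bounds are the content of this article. The $12N$ measurements also distinguish each pure state from all mixed states. The second upper bound holds for almost all choices of local bases and for arbitrary local dimensions.

As in \cite{KW}, our subject is identifiability. We prove stability but do not estimate its constant, and we do not consider the number of copies (see \cite{Grewal} for that question). The $12N$ measurements come from a non-empty open set whose points we do not give in closed form. For fixed $r\ge2$, our bounds differ by a factor of order $N$.

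\textit{Outline.} Section II introduces notation and collects facts about hermitian matrices with one negative eigenvalue.

In Section III we prove the lower bounds, which show that the dimension count of \cite{KW} cannot work for local von Neumann measurements. We then describe what replaces it.

Section IV treats low-rank matrix recovery with generic local measurements, and Section V treats stability.

In Section VI we present the main result, the linear bound for pure states.

Section VII contains the proofs of the two technical lemmas. The Appendix reviews the fields of infinitesimals used in one of them.

\section{Preliminaries}

Let $\h=\bigotimes_{i=1}^N\C^{n_i}$ and $n=\dim\h$. We write $M(n,\C)$ for the complex $n\times n$ matrices, $\mathcal S(\h)$ for the states and $\mathcal S_r(\h)$ for the states of rank at most $r$. Norms are Euclidean or Hilbert--Schmidt norms, logarithms are to base two, and $\diag(X)$ is the vector of diagonal entries of $X$. The Pauli matrices are $\sigma^x,\sigma^y,\sigma^z$, and $\sigma^\pm=(\sigma^x\pm i\sigma^y)/2$. A subscript indicates the qubit on which they act.

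\subsection*{Local von Neumann Measurements}

\begin{definition}
A local von Neumann measurement is given by a unitary $U=U_1\otimes\dots\otimes U_N$. Its measurement map is $h_U(X):=\diag(U^\dagger XU)$ for $X\in M(n,\C)$. A local scheme is a tuple $M=(U^1,\dots,U^k)$ of such measurements, and $h_M:=(h_{U^1},\dots,h_{U^k})$. The set of these schemes is denoted by $\mathcal M^k_{loc}(\h)$.
\end{definition}

The term ``almost all'' refers to the Haar measure on $\big(\prod_iU(n_i)\big)^k$.

\begin{definition}
A scheme $M$ is $\mathcal S_r(\h)$-complete if $h_M$ is injective on $\mathcal S_r(\h)$. It is strictly complete if $h_M(\varrho)\ne h_M(\varrho')$ whenever $\varrho\in\mathcal S_1(\h)$, $\varrho'\in\mathcal S(\h)$ and $\varrho\ne\varrho'$. Either property holds stably if it holds on a neighbourhood of $M$.
\end{definition}

\begin{lemma}\label{kernel}
If $\ker h_M$ contains a non-zero matrix $Y$ of rank at most $r$, then $M$ is not $\mathcal S_r(\h)$-complete.
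\end{lemma}
\begin{proof}
The kernel is closed under adjoints and consists of traceless matrices. After multiplying $Y$ by a phase, $X:=Y+Y^\dagger$ is non-zero. Its quadratic form vanishes on $\ker Y$, so $X$ has at most $r$ positive and at most $r$ negative eigenvalues. The normalized positive and negative parts of $X$ are distinct elements of $\mathcal S_r(\h)$ with the same image.
\end{proof}

\subsection*{Hermitian Matrices with One Negative Eigenvalue}

This subsection remains valid if $\R$ is replaced by any real closed field.

\begin{definition}
A non-zero vector $w$ is a pivot of a hermitian matrix $X$ if $y^\dagger Xy\ge0$ for all $y$ orthogonal to $w$.
\end{definition}

A hermitian matrix has a pivot if and only if it has at most one negative eigenvalue. If $\varrho'$ is a state and $\psi$ is a unit vector, then $\psi$ is a pivot of $\varrho'-\psi\psi^\dagger$. Hence $M$ is strictly complete if no non-zero hermitian element of $\ker h_M$ has a pivot.

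We will use block decompositions
\begin{align}\label{block}
X=\begin{pmatrix}A_0&B\\B^\dagger&A_1\end{pmatrix}
\end{align}
and write $w=(\pi_0w,\pi_1w)$ for the corresponding decomposition of a vector.

\begin{lemma}\label{pivot}
Let $w$ be a pivot of the matrix \eqref{block}.
\begin{enumerate}
\item If $A_b$ is not positive semidefinite, then $\pi_bw$ is non-zero and is a pivot of $A_b$.
\item If $A_0=A_1=0$ and $B\neq0$, then $B=uv^\dagger$ has rank one and $w=(\alpha u,\beta v)$ for some scalars $\alpha,\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows by restricting the quadratic form to block $b$. In the second case $X$ has $\operatorname{rank}B$ negative eigenvalues, so $B=uv^\dagger$. Suppose $w$ is not in the range of $X$. Then there is $y_0\in\ker X$ with $w^\dagger y_0=1$. For every $y$, the vector $y-(w^\dagger y)y_0$ is orthogonal to $w$ and gives the same value of the quadratic form as $y$. Thus $X\ge0$, a contradiction.
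\end{proof}

\section{The Basic Idea}

In \cite{KW} the equation $h_U(X)=0$ is shown to impose $n-1$ independent conditions on an unrestricted unitary $U$. A local measurement on $N$ qubits has only $2N$ real parameters, so this cannot hold here. The next proposition shows that the conclusion changes as well.

\begin{proposition}\label{lower}
For $r\le2^{N-1}$ we have $k(N,r)\ge\max\{r(N+1),\,3^{\lfloor\log r\rfloor}\}$.
\end{proposition}
\begin{proof}
Let $V$ be the space of traceless complex $2\times2$ matrices. The diagonal of an element of $V$ is a multiple of $(1,-1)$ in every basis. Hence $h_U(Y)=0$ is a single linear equation for $Y\in V^{\otimes N}$.

Let $\mathcal C\subseteq V^{\otimes N}$ be the cone of tensor products of nilpotent matrices, and let $\Sigma$ be the Zariski closure of the set of sums of $r$ elements of $\mathcal C$. All matrices in $\Sigma$ have rank at most $r$. The tangent space of $\mathcal C$ at $\sigma^{\epsilon_1}\otimes\dots\otimes\sigma^{\epsilon_N}$, $\epsilon\in\{+,-\}^N$, contains this tensor and the $N$ tensors obtained by replacing one factor with $\sigma^z$. Choose $r$ distinct sign vectors with an even number of minus signs. The resulting $r(N+1)$ tensors are distinct elements of a basis, so the differential of the addition map has rank at least $r(N+1)$. Thus $\dim\Sigma\ge r(N+1)$, and fewer than $r(N+1)$ linear equations have a non-zero solution on the cone $\Sigma$. Now apply Lemma \ref{kernel}.

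For the second bound let $m=\lfloor\log r\rfloor$. Replace $\Sigma$ by the $3^m$-dimensional space $V^{\otimes m}\otimes(\sigma^+)^{\otimes(N-m)}$.
\end{proof}

\subsection*{Specializing Measurements}

Our first tool turns an adaptive choice of special measurements into a statement about generic ones. For each basis of $\C^{n_i}$, not necessarily orthogonal, the matrices that are diagonal in it form an $n_i$-dimensional subspace of $M(n_i,\C)$. Let $\mathcal A_i$ be the Zariski closure of the set of these subspaces in the Grassmannian. Then $\mathcal A:=\prod_i\mathcal A_i$ is an irreducible projective variety. We call a point $(\mathfrak a_1,\dots,\mathfrak a_N)\in\mathcal A$ a \emph{complex setting}. It \emph{annihilates} $X$ if
\begin{align*}
\tr\big(X(a_1\otimes\dots\otimes a_N)\big)=0\quad\text{for all }a_i\in\mathfrak a_i.
\end{align*}
For the setting defined by a local unitary $U$, this means $h_U(X)=0$.

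A Zariski closed set $W\subseteq\mathbb P(M(n,\C))$ \emph{survives $k$ settings} if, for any $k$ complex settings, some point of $W$ is annihilated by all of them. For $k=0$ this means $W\ne\emptyset$.

\begin{lemma}\label{survive}
Let $W\subseteq\mathbb P(M(n,\C))$ be Zariski closed.
\begin{enumerate}
\item If $W$ does not survive $k$ settings, then $W\cap\mathbb P(\ker h_M)=\emptyset$ for almost all $M\in\mathcal M_{loc}^k(\h)$.
\item Suppose $W$ survives $k$ settings and fix $k'\le k$ complex settings. Then some irreducible subvariety of $W$ is annihilated by these and survives $k-k'$ settings.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_k(W)\subseteq\mathcal A^k$ be the set of tuples that annihilate a common point of $W$. It is Zariski closed because $W$ is projective. If it is a proper subset, its preimage in $\big(\prod_iGL(n_i,\C)\big)^k$ lies in the zero set of a non-zero polynomial. The unitary groups are Zariski dense and connected, so this zero set meets them in a set of Haar measure zero.

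For the second claim, the subset of $W$ annihilated by the fixed settings survives $k-k'$ settings. As $W'$ runs over its irreducible components, the finitely many closed sets $Z_{k-k'}(W')$ therefore cover $\mathcal A^{k-k'}$. By irreducibility one of them is all of $\mathcal A^{k-k'}$.
\end{proof}

We may thus choose settings in rounds, each round adapted to the irreducible variety that is left. If this always leads to the empty set after at most $k$ settings, then $k$ generic settings suffice.

\subsection*{Removing One Qubit at a Time}

For pure states we use a finer degeneration, in the spirit of the differential Horace method of polynomial interpolation \cite{AH}. Measurements are grouped into \emph{tests}, each consisting of a basis and two infinitesimal perturbations of it. Suppose a matrix $X$ with a pivot is invisible to all tests, and decompose it as in \eqref{block} with respect to one qubit.

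If the perturbations of this qubit have very different sizes, then all tests but one fall into two classes. Those of the first class are inherited by a diagonal block, which has one qubit less. Those of the second class are lost for the induction, and there may be of order $N$ of them in a single step. However, each lost test forces two vectors $u,v$ to have disjoint supports in some basis, and these vectors turn out to be pivots of the diagonal blocks. Lost tests therefore confine pivots to small subspaces. By carrying two such subspaces through the induction, we show that only $O(N)$ tests are lost in all steps together.

\section{Low-Rank Matrix Recovery with Local von Neumann Measurements}

Let $s\ge2$, put $\lambda:=\lceil\log\log s\rceil$, and let $\mathcal X_s\subseteq\mathbb P(M(n,\C))$ be the variety of matrices of rank at most $s$. The following lemma supplies the rounds for Lemma \ref{survive}. It is proved in Section \ref{tech}.

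\begin{lemma}\label{rounds}
There are linear subspaces $\mathcal K_\mu\subseteq M(n,\C)$, indexed by a finite totally ordered set and with intersection $\{0\}$, that have the following properties. For a non-empty irreducible subvariety $W\subseteq\mathcal X_s$, let $\mu(W)$ be the least $\mu$ with $W\not\subseteq\mathbb P(\mathcal K_\mu)$.
\begin{enumerate}
\item There are $(N+1)s^3$ complex settings such that every matrix annihilated by all of them lies in $\mathcal K_{\mu(W)}$.
\item Along any chain $W_0\supseteq W_1\supseteq\dots$ of such subvarieties, $\mu(W_j)$ takes at most $Ns^{1+2\lambda}$ values.
\end{enumerate}
\end{lemma}

\begin{theorem}[Local Low-Rank Matrix Recovery]\label{lowrank}
Let the local dimensions $n_1,\dots,n_N$ be arbitrary and let
\begin{align*}
k\ge N(N+1)\,(2r)^{4+2\lceil\log\log2r\rceil}.
\end{align*}
For almost all $M\in\mathcal M^k_{loc}(\h)$, the map $h_M$ is injective on the complex matrices of rank at most $r$.
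\end{theorem}
\begin{proof}
Put $s=2r$, $k'=(N+1)s^3$ and $T=Ns^{1+2\lambda}$, so that $k\ge Tk'$. By Lemma \ref{survive} it suffices to show that the irreducible variety $W_0:=\mathcal X_s$ does not survive $k$ settings. Suppose it does. Lemma \ref{survive} and the first part of Lemma \ref{rounds} give non-empty irreducible varieties $W_1,\dots,W_T$ such that $W_j$ survives $k-jk'$ settings and
\begin{align*}
W_{j+1}\subseteq W_j\cap\mathbb P(\mathcal K_{\mu(W_j)}).
\end{align*}
Then $\mu(W_0)<\dots<\mu(W_T)$, contradicting the second part of Lemma \ref{rounds}.
\end{proof}

\section{Stability}

The compactness argument of \cite[Section V]{KW} carries over to our schemes.

\begin{lemma}\label{stab}
Let $\mathcal D\subseteq M(n,\C)$ be a closed cone with $\mathcal D\cap\ker h_M=\{0\}$. Then there is $\kappa>0$ such that $\|h_{M'}(X)\|\ge\kappa\|X\|$ for all $X\in\mathcal D$ and all $M'$ in a neighbourhood of $M$.
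\end{lemma}
\begin{proof}
The unit vectors in $\mathcal D$ form a compact set. The minimum of $\|h_{M'}(X)\|$ over this set is continuous in $M'$ and positive at $M$.
\end{proof}

Taking for $\mathcal D$ the matrices of rank at most $2r$ gives the following.

\begin{corollary}
For $k$ as in Theorem \ref{lowrank}, almost all $M\in\mathcal M^k_{loc}(\h)$ are stably $\mathcal S_r(\h)$-complete.
\end{corollary}

\section{Pure State Tomography with Local von Neumann Measurements}

In this section $\h=(\C^2)^{\otimes N}$. Given real parameters $z_{ji}$ and $\gamma_{ji}$ for $1\le j\le4N$ and $1\le i\le N$, put
\begin{align}\label{OL}
O_j:=\bigotimes_{i}\begin{pmatrix}1&-z_{ji}\\z_{ji}&1\end{pmatrix},\qquad L_j:=\sum_{i}\gamma_{ji}\,\sigma_i^-,
\end{align}
and
\begin{align}\label{test}
\Delta_j(X):=\diag(O_j^TXO_j),\qquad\Gamma_j(X):=\diag\big([O_j^TXO_j,L_j]\big).
\end{align}
Each $O_j$ is a positive multiple of an orthogonal matrix. We say that $X$ \emph{passes test $j$} if $\Delta_j(X)=\Gamma_j(X)=0$. The next lemma is the core of this article. Its proof is given in Section \ref{tech}.

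\begin{lemma}\label{main}
The parameters can be chosen such that no non-zero hermitian matrix with a pivot passes all $4N$ tests.
\end{lemma}

\begin{theorem}[Linearly Many Local Measurements]\label{pure}
For every $N$ there is a stably strictly complete scheme of $12N$ local von Neumann measurements on $N$ qubits. Every non-zero hermitian matrix in its kernel has at least two negative eigenvalues.
\end{theorem}
\begin{proof}
Take the parameters of Lemma \ref{main} and rescale each $O_j$ to be orthogonal. For $\theta>0$ let $M_\theta$ consist of the unitaries
\begin{align*}
O_j,\qquad O_j\,e^{\theta(L_j-L_j^T)},\qquad O_j\,e^{i\theta(L_j+L_j^T)},\qquad j=1,\dots,4N.
\end{align*}
They are local because $L_j$ is a sum of one-qubit operators.

Let $\mathcal D$ be the closed cone of hermitian matrices with at most one negative eigenvalue. Suppose that for every $\theta$ there is $X_\theta\in\mathcal D\cap\ker h_{M_\theta}$ of norm one. Then $Y:=O_j^TX_\theta O_j$ satisfies $\diag Y=0$, and expanding the exponentials gives $\diag[Y,L_j\pm L_j^T]=O(\theta)$. An accumulation point of $X_\theta$ as $\theta\to0$ is therefore a non-zero element of $\mathcal D$ that passes all tests. This contradicts Lemma \ref{main}. So $\mathcal D\cap\ker h_{M_\theta}=\{0\}$ for some $\theta$, and Lemma \ref{stab} gives stability.
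\end{proof}

Together with Proposition \ref{lower} this determines the order of the minimal number of settings.

\begin{corollary}
The least number of local von Neumann measurements that identify every pure state of $N$ qubits lies between $N+1$ and $12N$. This holds for identification among pure states and for identification among all states.
\end{corollary}

As usual for strictly complete measurements \cite{BDK}, reconstruction is a convex problem.

\begin{corollary}
Let $M$ be the scheme of Theorem \ref{pure}. There is $\kappa>0$ with the following property. For any data vector $y$, let $\varrho^*$ minimize $\|h_M(\varrho)-y\|$ over $\varrho\in\mathcal S(\h)$. Then for every unit vector $\psi$,
\begin{align*}
\|\varrho^*-\psi\psi^\dagger\|\le\frac2\kappa\,\|y-h_M(\psi\psi^\dagger)\|.
\end{align*}
\end{corollary}
\begin{proof}
By minimality, $\|h_M(\varrho^*-\psi\psi^\dagger)\|\le2\|y-h_M(\psi\psi^\dagger)\|$. Apply Lemma \ref{stab} to the cone $\mathcal D$ above.
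\end{proof}

\begin{remark}
Having one negative eigenvalue is not a complex algebraic condition, so Lemma \ref{survive} does not apply to it. We do not know whether $O(N)$ \emph{generic} local measurements discriminate all pure states. Theorem \ref{lowrank} gives $O(N^2)$.
\end{remark}

\section{Technical Results}\label{tech}

\subsection*{Proof of Lemma \ref{main}}

For fixed $N$ the lemma is a first-order statement about ordered fields. By the Tarski--Seidenberg principle it suffices to prove it over one real closed field. Put $G:=4N$. We use the tower of real closed fields $\R=R_0\subset R_1\subset\dots\subset R_N$ described in the Appendix, and write $K_m:=R_m(\sqrt{-1})$. The parameters are algebraically independent, and those of qubit $m$ are positive elements of $R_m$ with
\begin{align}\label{scales}
z_{1m}\prec\dots\prec z_{Gm}\prec\gamma_{1m}\prec\dots\prec\gamma_{Gm}\prec1.
\end{align}
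Here $a\prec b$ means that $b\ne0$ and $a/b$ is infinitesimal over $R_{m-1}$. Bounded elements of $K_m$ have a standard part $\st$ in $K_{m-1}$. For a non-zero vector or matrix $Y$ over $K_m$ we put $\widehat Y:=\st(Y/\|Y\|)$.

At \emph{level $m$} we consider vectors and matrices over $K_m$ on the qubits $1,\dots,m$. The tests at level $m$ are defined by \eqref{OL} and \eqref{test} with $i\le m$. The block decomposition \eqref{block} always refers to qubit $m$.

We first need to know how pivots behave under standard parts.

\begin{lemma}\label{limit}
Let $X$ be hermitian over $K_m$, with $\|X\|=1$ and with a pivot $w$.
\begin{enumerate}
\item $\widehat w$ is a pivot of $\widehat X$.
\item If $A_0,A_1$ are non-zero and infinitesimal, and $\st B=uv^\dagger$, then $u$ is a pivot of $\widehat A_0$ and $v$ is a pivot of $\widehat A_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ be a vector over $K_{m-1}$ orthogonal to $\widehat w$. Its projection $y'$ onto $w^\perp$ has standard part $y$. Hence $y^\dagger\widehat Xy=\st(y'^\dagger Xy')\ge0$.

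For the second claim, suppose $y\perp u$ and $y^\dagger\widehat A_0y<0$. Since $\st(Bv)=\|v\|^2u\neq0$, the projection $y'$ of $y$ onto $(Bv)^\perp$ has standard part $y$. Put $\xi=(y',0)$, $\eta=(u,-v)$ and $\varepsilon=\|A_0\|$. Then
\begin{align*}
\st(\xi^\dagger X\xi/\varepsilon)=y^\dagger\widehat A_0y<0,\qquad\st(\eta^\dagger X\eta)=-2\|u\|^2\|v\|^2<0,
\end{align*}
and $\xi^\dagger X\eta=y'^\dagger A_0u$ is $\varepsilon$ times a bounded number. As $\varepsilon$ is infinitesimal, the $2\times2$ matrix of these values has positive determinant. So $X$ is negative definite on a two-dimensional subspace, which is impossible for a matrix with a pivot. The argument for $v$ is symmetric.
\end{proof}

Next we define the subspaces that record lost tests. For $J\subseteq\{1,\dots,G\}$ let
\begin{align*}
\Q_{J,m}:=\Q(z_{ji}:j\in J,\ i\le m).
\end{align*}
For each $i\le m$ this field has two automorphisms
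\begin{align*}
\phi_i^z:z_{ji}\mapsto-z_{ji}\quad(j\in J),\qquad\phi_i^x:z_{ji}\mapsto1/z_{ji}\quad(j\in J),
\end{align*}
which fix the other variables. They act entrywise on vectors over $\Q_{J,m}$, and hence on the subspaces spanned by such vectors.

\begin{definition}
A subspace $E\subseteq K_m^{2^m}$ is $J$-covariant if it is spanned by vectors over $\Q_{J,m}$ and satisfies $\phi_i^z(E)=\sigma_i^zE$ and $\phi_i^x(E)=\sigma_i^xE$ for all $i\le m$. Its depth is $c(E):=m-\log\dim E$.
\end{definition}

The depth of a non-zero subspace lies in $[0,m]$, and we set $c(\{0\})=\infty$. The whole space is $J$-covariant for every $J$, including $J=\emptyset$.

\begin{lemma}\label{cov}
At level $m$ the following hold.
\begin{enumerate}
\item The span of any set of columns of $O_j$ is $\{j\}$-covariant.
\item Let $E$ be $J$-covariant and $E'$ be $J'$-covariant, with $J\cap J'=\emptyset$. Then $E\cap E'$ is $(J\cup J')$-covariant and $c(E\cap E')\ge c(E)+c(E')$.
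\item Let $E$ be $J$-covariant and $b\in\{0,1\}$. Then $E^b:=\{\st y:y\in\pi_bE\text{ bounded}\}$ is $J$-covariant at level $m-1$, and $c(E^b)\ge c(E)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Up to scalar factors, the substitutions $z\mapsto-z$ and $z\mapsto1/z$ act on each of the vectors $(1,z)$ and $(-z,1)$ as $\sigma^z$ and $\sigma^x$, respectively.

2. Both spaces are $(J\cup J')$-covariant, and so is their intersection. Let $S$ be one of the $4^m$ tensor products of the matrices $1,\sigma^x,\sigma^z,\sigma^x\sigma^z$. A composition of substitutions in the variables indexed by $J$ maps $E$ to $SE$ and fixes $E'$. Field automorphisms preserve ranks of matrices. With $\Pi,\Pi'$ the orthogonal projections onto $E,E'$, we obtain
\begin{align*}
\dim(E\cap E')=\dim(SE\cap E')\le\tr(S\Pi S^\dagger\Pi').
\end{align*}
The average of $S\Pi S^\dagger$ over $S$ is $2^{-m}\dim E$ times the identity. Thus $\dim(E\cap E')\le2^{-m}\dim E\,\dim E'$.

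3. The space $\pi_bE$ is spanned by vectors over $\Q_{J,m}$ and satisfies the covariance conditions for $i<m$. We may assume it is non-zero. Write a basis over $\Q_{J,m}$ as the columns of a matrix, and multiply by the inverse of a maximal square submatrix whose determinant has largest modulus. By Cramer's rule we get a bounded basis matrix $C$ that contains an identity submatrix. The columns of $\st C$ then form a basis of $E^b$. In particular $\dim E^b\le\dim E$.

Let $\phi$ be $\phi_i^x$ or $\phi_i^z$ with $i<m$, and let $\sigma$ be the corresponding Pauli operator. By Proposition \ref{stprop}, $\st C$ has entries in $\Q_{J,m-1}$, the matrix $\phi(C)$ is bounded, and $\st\phi(C)=\phi(\st C)$. Now $\phi(C)$ is a basis matrix of $\sigma\pi_bE$ containing an identity submatrix. So its standard part spans $\sigma E^b$, which means $\phi(E^b)=\sigma E^b$.
\end{proof}

We can now state what is proved by induction on the number of qubits.

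\begin{proposition}\label{induction}
Let $1\le m\le N$ and $1\le g\le G$. Let $X\neq0$ be a hermitian matrix at level $m$ that passes the tests $1,\dots,g$. Let $J_1,J_2$ be disjoint subsets of $\{g+1,\dots,G\}$. For $a=1,2$, let $E_a$ be a $J_a$-covariant subspace containing a pivot $w_a$ of $X$. Then
\begin{align}\label{budget}
g+2c(E_1)+c(E_2)<4m.
\end{align}
\end{proposition}

The two pivots may coincide. Lemma \ref{main} follows by taking $m=N$, $g=4N$, $J_1=J_2=\emptyset$ and both $E_a$ equal to the whole space.

\begin{proof}
For $m=1$ no such $X$ exists. Indeed, $\Delta_1(X)=0$ says that $O_1^TXO_1$ has zero diagonal, and $\Gamma_1(X)=0$ says that its off-diagonal entries vanish. Let $m\ge2$ and normalize $\|X\|=1$. Put $c_a:=c(E_a)-1$. Then $c_a\le m-1$, and $c(E_a^b)\ge c_a$ by Lemma \ref{cov}.

\medskip\noindent\textit{Step 1: The tests in block form.} Fix $j\le g$ and write $z=z_{jm}$. Conjugating $X$ with the $m$-th tensor factor of $O_j$ gives the blocks
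\begin{align*}
A_{0j}&=A_0+z(B+B^\dagger)+z^2A_1,\\
A_{1j}&=A_1-z(B+B^\dagger)+z^2A_0,\\
B_j&=B+z(A_1-A_0)-z^2B^\dagger.
\end{align*}
From now on $O_j$, $\Delta_j$ and $\Gamma_j$ refer to level $m-1$. They have coefficients in $R_{m-1}$ and therefore commute with $\st$. Test $j$ for $X$ reads
\begin{align}\label{blocktest}
\Delta_j(A_{bj})=0,\qquad\Gamma_j(A_{bj})+(-1)^b\gamma_{jm}\,\Delta_j(B_j)=0,\qquad b=0,1.
\end{align}

We will use the following observation. If $A_b\neq0$ and $\widehat A_b$ passes test $1$, then $\widehat A_b$ is non-zero and traceless. So $A_b$ is not positive semidefinite, and Lemmas \ref{pivot} and \ref{limit} show that
\begin{align}\label{inherit}
E_a^b\text{ contains the pivot }\widehat{\pi_bw_a}\text{ of }\widehat A_b,\qquad a=1,2.
\end{align}

\medskip\noindent\textit{Step 2: The cases in which no test is lost.} Let $\varepsilon_b:=\|A_b\|$. If $\varepsilon_b$ is not infinitesimal, the standard part of \eqref{blocktest} shows that $\widehat A_b$ passes the tests $1,\dots,g$. The same is true if $\varepsilon_{1-b}\prec\varepsilon_b$. To see this, add the equations \eqref{blocktest} for $b=0,1$ and use $A_{0j}+A_{1j}=(1+z^2)(A_0+A_1)$. It follows that $\Delta_j$ and $\Gamma_j$ vanish on $A_0+A_1$, and hence on $\st((A_0+A_1)/\varepsilon_b)=\widehat A_b$.

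In both cases, \eqref{inherit} and the induction hypothesis give $g+2c_1+c_2<4(m-1)$. This implies \eqref{budget}.

\medskip\noindent\textit{Step 3: Sorting the tests.} In the remaining case $\varepsilon_0$ and $\varepsilon_1$ are infinitesimal. Moreover, either both vanish or both ratios $\varepsilon_0/\varepsilon_1$ and $\varepsilon_1/\varepsilon_0$ are bounded. By Lemmas \ref{limit} and \ref{pivot},
\begin{align*}
\st B=uv^\dagger\ne0,\qquad\widehat w_a=(\alpha_au,\beta_av).
\end{align*}
Note that $u\in E_a^0$ if $\alpha_a\neq0$, and $v\in E_a^1$ if $\beta_a\ne0$.

Let $g'$ be the number of $j\le g$ with $\gamma_{jm}\prec\varepsilon_0$. By \eqref{scales} these are the indices $1,\dots,g'$, and $\varepsilon_0\prec\gamma_{jm}$ for all $j$ in
\begin{align*}
J:=\{j:g'+2\le j\le g\}.
\end{align*}
With $\ell:=|J|$ we have $g\le g'+\ell+1$.

For $j\le g'$, divide \eqref{blocktest} by $\varepsilon_b$ and take standard parts. Since $z_{jm}\prec\gamma_{jm}\prec\varepsilon_b$, both $\widehat A_0$ and $\widehat A_1$ pass test $j$.

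For $j\in J$, divide the second equation by $\gamma_{jm}$. The matrix $A_{bj}/\gamma_{jm}$ is infinitesimal, so $\Delta_j(uv^\dagger)=0$. This says that $u$ and $v$ have disjoint supports in the orthogonal basis formed by the columns of $O_j$. Thus $u\in P_j$ and $v\in Q_j$, where $P_j$ and $Q_j$ are spanned by complementary sets of columns. From $\dim P_j+\dim Q_j=2^{m-1}$ we get $c(P_j)+c(Q_j)\ge2$.

Let $P:=\bigcap_{j\in J}P_j$ and $Q:=\bigcap_{j\in J}Q_j$, both being the whole space if $J=\emptyset$. They contain $u$ and $v$, respectively. By Lemma \ref{cov} they are $J$-covariant, and their depths $p,q\ge0$ satisfy
\begin{align}\label{gain}
p+q\ge2\ell.
\end{align}

\medskip\noindent\textit{Step 4: Choosing a block.} Everything established in Step 3 is symmetric in the two blocks, so we may assume $\alpha_1\ne0$. For $b=0,1$ define subspaces $F_1,F_2$ at level $m-1$ and numbers $d_1,d_2$ as follows.
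\begin{center}
\begin{tabular}{c|c|cc|cc}
case&$\;b\;$&$F_1$&$F_2$&$d_1$&$d_2$\\\hline
$\beta_2\neq0$&$0$&$E_1^0\cap P$&$E_2^0$&$c_1+p$&$c_2$\\
&$1$&$E_1^1$&$E_2^1\cap Q$&$c_1$&$c_2+q$\\\hline
$\beta_2=0$&$0$&$\;E_1^0\cap E_2^0\cap P\;$&whole space&$\;c_1+c_2+p\;$&$0$\\
&$1$&$E_1^1$&$Q$&$c_1$&$q$
\end{tabular}
\end{center}
The sets $J_1,J_2,J$ are pairwise disjoint. By Lemma \ref{cov}, in each row $F_1$ and $F_2$ are covariant for disjoint subsets of $\{g'+1,\dots,G\}$, and $c(F_a)\ge d_a$.

Every entry $F_a$ is of one of two kinds. Either $F_a=E_a^b$ and $d_a=c_a$, or $F_a$ contains $u$ (for $b=0$) or $v$ (for $b=1$). In the third row this uses that $\beta_2=0$ forces $\alpha_2\ne0$. For both kinds $d_a\le m-1$. If $g'\ge1$, then for both kinds $F_a$ contains a pivot of $\widehat A_b$, by \eqref{inherit} and Lemma \ref{limit}.

In either case of the table, the two values of $2d_1+d_2$ add up to $2(2c_1+c_2)+2p+q$. By \eqref{gain} we can choose $b$ with $2d_1+d_2\ge2c_1+c_2+\ell$. For this choice,
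\begin{align*}
g+2c(E_1)+c(E_2)\le(g'+\ell+1)+(2c_1+c_2+3)\le g'+2d_1+d_2+4.
\end{align*}
If $g'\ge1$, the induction hypothesis for $\widehat A_b$, $F_1$ and $F_2$ shows that the right-hand side is less than $4(m-1)+4$. If $g'=0$, it is at most $3(m-1)+4$, which is less than $4m$ because $m\ge2$.
\end{proof}

\subsection*{Proof of Lemma \ref{rounds}}

We identify $\h$ with a subspace of a Galois extension of $\C(t)$. The description of rank by Dickson matrices used below is standard for rank-metric codes, see \cite{ACLN}. Downward closed bases and the doubling in Step 4 have counterparts in polynomial identity testing \cite{FSS,AGKS,FGS}, where an exponent $\log\log$ also occurs.

\begin{proof}
\textit{Step 1: The subspaces.} Let $F:=\C(t)(y_1,\dots,y_N)$ with $y_i^{n_i}=t-i$ for $i=1,\dots,N$. The point $t=i$ is unramified in the field generated by $y_1,\dots,y_{i-1}$, so Eisenstein's criterion gives $[F:\C(t)]=n$. Let
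\begin{align*}
\Lambda:=\prod_{i=1}^N\{0,\dots,n_i-1\},
\end{align*}
ordered lexicographically. The monomials $y^\nu$, $\nu\in\Lambda$, form a basis of $F$ over $\C(t)$. The Galois group consists of the maps $\tau^\mu:y_i\mapsto\zeta_i^{\mu_i}y_i$, $\mu\in\Lambda$, where $\zeta_i$ is a primitive $n_i$-th root of unity.

Identify the standard product basis of $\h$ with the $y^\nu$. Every $X\in M(n,\C)$ then acts $\C(t)$-linearly on $F$. The map $\tau^\mu$ has the constant matrix $\bigotimes_iZ_i^{\mu_i}$, where $Z_i$ is diagonal with entries $1,\zeta_i,\dots,\zeta_i^{n_i-1}$. Multiplication by $y^\nu$ has the matrix $\bigotimes_ia_i(t)^{\nu_i}$, where $a_i(t)$ is the cyclic shift with corner entry $t-i$. For $\nu_i<n_i$, the entries of $a_i(t)^{\nu_i}$ are $0$, $1$ or $t-i$.

The field trace $\Tr:F\to\C(t)$ defines a non-degenerate bilinear form. Hence there are $u_l,v_l\in F$ such that, for all $f\in F$,
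\begin{align}\label{expansion}
Xf=\sum_{l=1}^{\operatorname{rank}X}u_l\Tr(v_lf)=\sum_{\mu\in\Lambda}x_\mu\tau^\mu(f),\qquad x_\mu:=\sum_lu_l\,\tau^\mu(v_l).
\end{align}
The $\tau^\mu$ are linearly independent over $F$. So the $x_\mu$ are uniquely determined by $X$ and depend $\C$-linearly on it. We put $\mathcal K_\mu:=\{X:x_\mu=0\}$. These spaces intersect in $\{0\}$.

\medskip\noindent\textit{Step 2: The cost of one coefficient.} Let $|\mu|$ be the number of non-zero entries of $\mu$. We show that $(N+1)6^{|\mu|}$ complex settings force $x_\mu=0$. By \eqref{expansion},
\begin{align*}
\tr\Big(X\bigotimes_iZ_i^{-\mu_i}a_i(t)^{\nu_i}\Big)=\sum_l\Tr\big(v_l\,\tau^{-\mu}(y^\nu u_l)\big)=\Tr(x_\mu y^\nu).
\end{align*}
The left-hand side is a polynomial of degree at most $N$ in $t$. Thus $x_\mu=0$ as soon as it vanishes for all $\nu$ at the $N+1$ points $t=N+1,\dots,2N+1$.

At such a point $a_i(t)$ has distinct eigenvalues. Let $(f_p)$ be an eigenbasis. If $\mu_i=0$, the $i$-th tensor factor above is diagonal in this basis. If $\mu_i\ne0$, the relation $Z_ia_i(t)=\zeta_ia_i(t)Z_i$ shows that $Z_i^{-\mu_i}$ permutes the eigenlines without fixed points. The $i$-th factor is then a combination of matrix units along the edges of a graph of maximal degree at most two. This graph does not depend on $\nu_i$ and is a union of three matchings.

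For each matching form two bases, by replacing every matched pair $f_p,f_q$ with $f_p\pm f_q$ or with $f_p\pm\sqrt{-1}f_q$. The matrices diagonal in one of these two bases span a space that contains both matrix units of each edge of the matching. So six bases suffice for party $i$. Taking all combinations over the parties proves the claim.

\medskip\noindent\textit{Step 3: Standard indices.} For $X$ of rank at most $s$ consider the matrix over $F$ with entries
\begin{align*}
D_{\mu\alpha}:=\tau^\alpha(x_{\mu-\alpha})=\sum_l\tau^\mu(v_l)\,\tau^\alpha(u_l),\qquad\mu,\alpha\in\Lambda,
\end{align*}
where indices are reduced modulo $(n_1,\dots,n_N)$. It has rank at most $s$, and its column $\alpha=0$ is $(x_\mu)_\mu$. Call $\mu$ \emph{standard} if row $\mu$ is not an $F$-linear combination of earlier rows. There are at most $s$ standard indices.

The standard indices are closed under decreasing entries. Indeed, suppose row $\mu$ is a combination of rows $\mu'<\mu$, and let $\delta\in\Lambda$ satisfy $\mu+\delta\in\Lambda$ without reduction. Since $\tau^\delta(D_{\mu\alpha})=D_{\mu+\delta,\alpha+\delta}$, row $\mu+\delta$ is a combination of the rows $\mu'+\delta$. These precede $\mu+\delta$, because reduction can only decrease entries. Consequently every standard $\mu$ satisfies
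\begin{align}\label{footprint}
2^{|\mu|}\le\prod_i(\mu_i+1)\le s.
\end{align}

Now let $W\subseteq\mathcal X_s$ be irreducible and non-empty. Let $\rho_W(\mu)$ be the maximum over $X\in W$ of the rank of the rows up to $\mu$. The minors of $D$ are homogeneous polynomials in the entries of $X$ with coefficients in $F$. Expanding the coefficients in a $\C$-basis of $F$ shows that their vanishing is a Zariski closed condition on $X$. By irreducibility, a general $X\in W$ attains all the maxima $\rho_W(\mu)$ and has $x_{\mu(W)}\ne0$.

We call the standard indices of such an $X$ standard for $W$. They are the points where $\rho_W$ jumps. The index $\mu(W)$ is one of them, since it is the position of the first non-zero entry in column $0$. By \eqref{footprint}, $6^{|\mu(W)|}\le s^3$. Together with Step 2 this proves the first part of the lemma.

\medskip\noindent\textit{Step 4: Counting along a chain.} For $l\le s$ let $\mu^{(l)}(W)$ be the least $\mu$ with $\rho_W(\mu)\ge l$, or $\infty$ if there is none. The finite values are the standard indices of $W$. Passing to a subvariety can only decrease $\rho_W$. Hence $\mu^{(l)}(W_j)$ is non-decreasing in $j$ along a chain $W_0\supseteq W_1\supseteq\dots$.

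Let $q_d$ be the number of indices with $1\le|\mu|\le d$ that are standard for some $W_j$. By \eqref{footprint}, $q_1\le N(s-1)$. Let $\mu$ be standard for $W_j$ with $2\le|\mu|\le2d$. Split it into two non-zero indices with disjoint supports of size at most $d$. Both are standard for $W_j$, so
\begin{align*}
\mu=\mu^{(l)}(W_j)+\mu^{(l')}(W_j)\quad\text{for some }l<l'.
\end{align*}
For fixed $l,l'$, both summands are non-decreasing in $j$, and each takes at most $q_d$ values of the required kind. So at most $2q_d$ such pairs occur. Summing over $l<l'$ gives
\begin{align*}
q_{2d}\le q_1+s(s-1)q_d\le s^2q_d.
\end{align*}
Every standard index has $|\mu|\le\log s\le2^\lambda$. Including $\mu=0$, the number of indices that are standard for some $W_j$ is therefore at most
\begin{align*}
1+N(s-1)s^{2\lambda}\le Ns^{1+2\lambda}.
\end{align*}
Each $\mu(W_j)$ is among them, which proves the second part.
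\end{proof}

\appendix
\section{Infinitesimals and Standard Parts}

We use the following facts from \cite[Chapter 2]{BPR}. A first-order sentence in the language of ordered fields holds in one real closed field if and only if it holds in all of them. For a real closed field $R$, the field $R\langle\epsilon\rangle$ of algebraic Puiseux series is real closed. In it, $\epsilon$ is transcendental over $R$, positive, and smaller than every positive element of $R$. On the ring of elements bounded by some element of $R$, taking the constant term is an order preserving ring homomorphism onto $R$.

Put $R_0:=\R$ and
\begin{align*}
R_m:=R_{m-1}\langle\gamma_{Gm}\rangle\cdots\langle\gamma_{1m}\rangle\langle z_{Gm}\rangle\cdots\langle z_{1m}\rangle.
\end{align*}
An element of $K_m$ is \emph{bounded} if its modulus is at most some element of $R_{m-1}$. It is \emph{infinitesimal} if its modulus is less than every positive element of $R_{m-1}$. Then \eqref{scales} holds. Composing the constant term maps on real and imaginary parts gives a ring homomorphism $\st$ from the bounded elements onto $K_{m-1}$. It fixes $K_{m-1}$, commutes with complex conjugation and preserves weak inequalities. Its kernel consists of the infinitesimals.

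\begin{proposition}\label{stprop}
Let $f\in\Q_{J,m}$ be bounded. Then $\st f\in\Q_{J,m-1}$. Let $\phi$ be an automorphism of $\Q_{J,m-1}$, extended to $\Q_{J,m}$ by fixing all $z_{jm}$. Then $\phi(f)$ is bounded and $\st\phi(f)=\phi(\st f)$.
\end{proposition}
\begin{proof}
Write $f\ne0$ as a quotient of polynomials in the $z_{jm}$ with coefficients in $\Q_{J,m-1}$. Of any two distinct monomials in the $z_{jm}$, one is infinitesimal relative to the other. So numerator and denominator each have a dominant term, and $f=a\,\omega\,(1+\epsilon)$. Here $a\in\Q_{J,m-1}$ is the ratio of the dominant coefficients, $\omega$ is a Laurent monomial, and $\epsilon$ is infinitesimal. The element $f$ is bounded exactly if $\omega=1$ or $\omega\prec1$, and then $\st f$ equals $a$ or $0$, respectively. Applying $\phi$ leaves $\omega$ unchanged and replaces $a$ by $\phi(a)$.
\end{proof}

\end{document}
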